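# A SHORT PROOF OF CONVERGENCE AND ROBUSTNESS FOR THE RANDOMLY TRUNCATED ROBBINS–MONRO ALGORITHM

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorems of Chen, Guo and Gao on the Robbins–Monro algorithm with step-size $1/n$ and randomly varying truncations. The regression function is continuous and has a radially unbounded, continuously differentiable strict Liapunov function, and the first truncation bound is sufficiently large. The algorithm then converges to the zero of the regression function exactly when

$$\varepsilon\equiv\limsup_{n\to\infty}\frac1n\Big\|\sum_{i=1}^n\xi_{i+1}\Big\|=0,$$

where the $\xi_i$ are the measurement errors. For small $\varepsilon$, the limiting estimation error is at most a continuous increasing function of $\varepsilon$ that vanishes at zero. As in the original proof, this function depends on the time after which the averaged errors stay small. Finiteness of the number of truncations, robustness and convergence all follow from one inequality for a single step.

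stochastic approximation * randomly varying truncation * averaged noise * one-step Liapunov inequality

## 1. Introduction

Chen and Zhu [2] modified the Robbins–Monro algorithm [1] by restarting it, with a larger bound, whenever it exceeds its current bound. For step-size $1/n$, Chen, Guo and Gao [3] proved that the modified algorithm is robust to errors with small averages, and that it converges if and only if these averages tend to zero. Clark [4] had obtained the latter criterion for the untruncated algorithm, with a quadratic Liapunov function and a growth restriction.

The proof in [3] has two separate parts. The first bounds the number of truncations. It uses a system of constraints on the parameters, two lemmas on blocks of consecutive iterates, and a second-order analysis of the crossings of an interval by the Liapunov function. The second part estimates the error by solving a linear recursive inequality and inverting two auxiliary functions. The method of blocks and crossings is developed further in [5].

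Arguments that proceed one step at a time were given by Andrieu, Moulines and Priouret [6] (see also [7, Section 4.1]) and, for a quadratic Liapunov function, by Lelong [8]. They allow more general step-sizes. For step-size $1/n$, however, they need the series $\sum\xi_{n+1}/n$, possibly localized, to converge or to have small partial sums. This excludes a constant bias. It also excludes $\xi_{n+1}=1/\log(n+1)$, whose averages tend to zero. So these results do not give the theorems of [3].

In this paper we subtract the average of the errors from the iterate *before* anything is known about boundedness. This change of variable is compatible with the restarts, and it turns each proposed step into a slightly perturbed Euler step. One inequality for such a step (Lemma 1) is then used twice. At a fixed level of the Liapunov function, it shows that a late truncation is the last one. At an arbitrary level, it gives the error bound. No blocks, crossing times, summation by parts or second derivatives are needed, and nothing beyond elementary calculus is assumed.

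The ingredients have precedents. The change of variable occurs in [3, Section 4], where it is made only after the truncations have been shown to stop. Averaged errors are also used in [9–11], and [8] subtracts the tail of the error series for a similar purpose. Lemma 1 is a variant of the descent and invariance estimates in [6, Lemma 2.1], written with a maximum in the manner of Dvoretzky [12]. The necessity argument in Theorem 2 is essentially that of [3]. Our contribution is to combine these devices so that a single estimate replaces both parts of the original proof.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\tau$ denotes transposition, and $v_x$ is the gradient of $v$.

## 2. Main results

Let $h:R^m\to R^m$ be continuous, with $h(x^0)=0$. The measurement taken at the estimate $x_n$ is

$$y_{n+1}=h(x_n)+\xi_{n+1},\qquad n\ge1.$$

We use the following conditions.

**A.** $\displaystyle\varepsilon\equiv\limsup_{n\to\infty}\frac1n\Big\|\sum_{i=1}^n\xi_{i+1}\Big\|<\infty.$

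**B.** Some continuously differentiable $v:R^m\to R$ satisfies $v(x^0)=0$, $v(x)\to\infty$ as $\|x\|\to\infty$, and

$$v(x)>0,\qquad h^\tau(x)v_x(x)<0,\qquad\forall x\ne x^0.$$

**Remark 1.** In [3], $v$ has two continuous derivatives; one suffices here. All statements below hold on each individual sample path, so their almost sure versions follow at once. The errors may depend on the estimates in any way.

The algorithm is that of [3]. Fix restart points $x_1^*\ne x_2^*$ and a number $M>\max(\|x_1^*\|,\|x_2^*\|)$ such that

$$d_0\equiv\max(v(x_1^*),v(x_2^*))<d\equiv\inf\{v(x):\|x\|>M\}.\tag{1}$$

Let the bounds $M_i$ increase to infinity, with $M_0>M+8$. Start from any $x_1$, and let $\sigma(n)$ count the truncated steps among $1,\dots,n-1$. Step $n$ is *truncated* if $\|x_n+y_{n+1}/n\|>M_{\sigma(n)}$, and

$$x_{n+1}=\begin{cases}x_n+y_{n+1}/n&\text{if step $n$ is not truncated},\\ x_1^*&\text{if it is truncated and $\sigma(n)$ is even},\\ x_2^*&\text{if it is truncated and $\sigma(n)$ is odd}.\end{cases}\tag{2}$$

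**Theorem 1.** *Assume Condition* B. *There are a number $\varepsilon^*>0$ and continuous, strictly increasing functions $g_1,g_2,\dots$ on $[0,\infty)$ vanishing at $0$, none of them depending on $x_1$ or on the errors, with the following property. If Condition* A *holds with $\varepsilon\in[0,\varepsilon^*)$, then the algorithm* (2) *satisfies*

$$\limsup_{n\to\infty}\|x_n-x^0\|\le g_N(\varepsilon).$$

*Here $N$ is any integer such that*

$$N\ge1/\varepsilon^*,\qquad\frac1n\Big\|\sum_{i=1}^n\xi_{i+1}\Big\|\le\varepsilon^*,\quad\forall n\ge N;\tag{3}$$

*such an integer exists because $\varepsilon<\varepsilon^*$.*

**Theorem 2.** *Assume Condition* B. *For the algorithm* (2), *$x_n\to x^0$ is equivalent to Condition* A *with $\varepsilon=0$.*

**Remark 2.** These are Theorems 1 and 2 of [3], with $g=g_N$. The index records a dependence that is already present there. The proof in [3] fixes the sample path and an integer $N$ that plays the same role as ours [3, (21)]. It bounds the number of truncations by some $\sigma>N$ and constructs $g$ from $M_\sigma$ [3, (47)]. Its threshold $\varepsilon^*$ also involves $M_\sigma$ [3, (20)], whereas ours is nonrandom. Remark 3 below shows that the dependence on $N$ can be placed in the threshold instead of the function, but cannot be removed from both.

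## 3. Finiteness of the number of truncations

Put $u_1=0$ and, for $n\ge1$,

$$u_{n+1}=\frac1n\sum_{i=1}^n\xi_{i+1},\qquad z_n=x_n-u_n,\qquad z_n'=z_n+\frac1n\big(h(z_n+u_n)+u_n\big).$$

Since $\xi_{n+1}=nu_{n+1}-(n-1)u_n$, at every step we have

$$x_n+\frac1ny_{n+1}=z_n'+u_{n+1}.\tag{4}$$

In particular, $z_{n+1}=z_n'$ whenever step $n$ is not truncated.

**Lemma 1.** *Assume Condition* B. *For any $a>0$ and $r>0$ there is $\eta=\eta(a,r)\in(0,1]$ such that*

$$v\big(z+t(h(z+u)+u)\big)\le\max\{a,\ v(z)-\eta t\}\tag{5}$$

*whenever $\|z\|\le r$, $\|u\|\le\eta$ and $0<t\le\eta$.*

**Proof.** Write $w=h(z+u)+u$ and $z'=z+tw$. For $\|z\|\le r$, $\|u\|\le1$ and $0<t\le1$ the vectors $w$ are bounded, so $z$, $z+u$ and $z'$ lie in a fixed closed ball $K$. By Condition B there is $c\in(0,1]$ such that $h^\tau v_x\le-2c$ on the compact set $K\cap\{v\ge a\}$. The mean value theorem gives

$$v(z')=v(z)+t\,w^\tau v_x(\zeta)$$

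for some $\zeta$ on the segment from $z$ to $z'$.

If $\|u\|\le\eta$ and $t\le\eta$, the distances from $z+u$ and $\zeta$ to $z'$ are at most a fixed multiple of $\eta$. Both $h$ and $v_x$ are bounded and uniformly continuous on $K$. We can therefore choose $\eta\in(0,c]$ so that, for all such $z,u,t$,

$$|w^\tau v_x(\zeta)-h^\tau(z')v_x(z')|\le c.$$

Then either $v(z')\le a$, or $h^\tau(z')v_x(z')\le-2c$ and $v(z')\le v(z)-ct\le v(z)-\eta t$. ∎

Fix $b\in(d_0,d)$. By (1),

$$v(z)\le b\quad\Longrightarrow\quad\|z\|\le M.\tag{6}$$

By continuity of $v$, choose $\varepsilon^*\in(0,\eta(b,M)]$ so that

$$v(x_j^*-u)\le b\qquad\text{for }\|u\|\le\varepsilon^*,\ j=1,2.\tag{7}$$

This is the threshold in Theorem 1. Note that $\varepsilon^*\le1$.

**Theorem 3.** *Under Condition* B *and* (3), *at most one of the steps $N,N+1,\dots$ is truncated. Consequently $\sigma(n)\le N$ and $\|x_{n+1}\|\le M_N$ for all $n\ge1$.*

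**Proof.** Suppose that a step $k\ge N$ is truncated. Then $z_{k+1}=x_j^*-u_{k+1}$ with $j=1$ or $2$, so $v(z_{k+1})\le b$ by (3) and (7).

Now let $n>k$ and $v(z_n)\le b$. By (3) and (6), Lemma 1 applies with $(a,r)=(b,M)$ and $(z,u,t)=(z_n,u_n,1/n)$. It gives $v(z_n')\le b$. Hence, by (4) and (6),

$$\Big\|x_n+\frac1ny_{n+1}\Big\|\le\|z_n'\|+\|u_{n+1}\|\le M+1<M_{\sigma(n)}.$$

So step $n$ is not truncated, and $v(z_{n+1})=v(z_n')\le b$. By induction, no step after $k$ is truncated.

There are thus at most $(N-1)+1$ truncations in all, and (2) gives the bound on $x_{n+1}$. ∎

## 4. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Let $r=M_N+1$. By Theorem 3 and (3), $\|z_n\|\le r$ and $z_{n+1}=z_n'$ for all large $n$.

Fix $a>0$, write $\eta=\eta(a,r)$, and set

$$\rho(a)=\max\{\|z-x^0\|:v(z)\le a\}.$$

If $\varepsilon<\eta$, then Lemma 1 gives, for all large $n$,

$$v(z_{n+1})\le\max\{a,\ v(z_n)-\eta/n\}.\tag{8}$$

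Because $\sum1/n=\infty$, the sequence $v(z_n)$ enters $[0,a]$ and stays there. Thus $\limsup\|z_n-x^0\|\le\rho(a)$. If instead $\varepsilon\ge\eta$, then $\limsup\|z_n-x^0\|\le r+\|x^0\|\le(r+\|x^0\|)\varepsilon/\eta$.

Since $a$ is arbitrary, $x_n=z_n+u_n$ and $\limsup\|u_n\|=\varepsilon$, we obtain $\limsup\|x_n-x^0\|\le G_r(\varepsilon)$, where

$$G_r(s)=s+\inf_{a>0}\Big\{\rho(a)+\frac{r+\|x^0\|}{\eta(a,r)}\,s\Big\},\qquad s\ge0.\tag{9}$$

An infimum of nonnegative increasing affine functions is finite, nondecreasing and concave. Hence $G_r$ is strictly increasing, and it is continuous on $(0,\infty)$. By Condition B, $v$ is bounded away from zero outside each neighbourhood of $x^0$, so $\rho(a)\to0$ as $a\to0$. It follows from (9) that $G_r(s)\to0=G_r(0)$ as $s\to0$. Take $g_N=G_{M_N+1}$. ∎

**Proof of Theorem 2.** *Sufficiency.* Apply Theorem 1 and use $g_N(0)=0$.

*Necessity.* Let $x_n\to x^0$. The restarts alternate between two distinct points, so there are only finitely many of them. For large $n$ we therefore have $z_{n+1}=z_n'$, that is,

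$$nz_{n+1}-(n-1)z_n=x_n+h(x_n).$$

The right side tends to $x^0$ and the left side telescopes. Summing and dividing by $n$ gives $z_{n+1}\to x^0$. Hence $u_n=x_n-z_n\to0$, which is Condition A with $\varepsilon=0$. ∎

**Remark 3.** The single function $G_M$, which does not depend on $N$, can replace $g_N$ in Theorem 1 when also $\varepsilon<\eta(b,M_N+1)$. Indeed, (8) with $a=b$ and (6) then give $\|z_n\|\le M$ for large $n$, so the same proof applies with $r=M$.

On the other hand, Condition B does not allow both the threshold and the function to be independent of the errors. Take $m=1$, $x^0=0$, $h(x)=-x/(1+x^2)$ and $v(x)=x^2$. Given $L>0$, choose $k$ with $M_k\ge L$. Let the errors at steps $1,\dots,k$ be so large that all these steps are truncated. Choose the next error so that $x_{k+2}=L$, and let every later error equal $-h(L)$. Then

$$x_n=L\quad(n\ge k+2),\qquad\varepsilon=\frac{L}{1+L^2}.$$

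A common threshold and a common function $g$ would give $L\le g\big(L/(1+L^2)\big)$ for all large $L$. This is impossible if $g(s)\to0$ as $s\to0$.
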